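# The limit of vanishing regularization for box-constrained optimal control in first-order Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic tracking problem with box-constrained controls from $H^1(\Omega)$ is studied as the regularization parameter $\lambda$ tends to zero. The domain and the coefficients are assumed to be smooth, the bounds are Lipschitz continuous and strictly separated, and the target belongs to $H^2(\Omega)\cap L^\infty(\Omega)$. Nothing is assumed about the solution of the unregularized problem, which may chatter and may have singular parts. It is shown that regularization raises the optimal value by $\frac95\mathcal P\lambda^{2/3}+o(\lambda^{2/3})$. Here, $\mathcal P$ is an explicit weighted area of the switching surface, and it is always finite. The states converge with rate $o(\lambda^{1/3})$, the controls converge in $L^2(\Omega)$, and their gradients are given to leading order by an explicit transition layer. For targets from $H^s(\Omega)$, $0\le s\le2$, the increase of the optimal value is $O(\lambda^{(2+s)/(4+s)})$, and this exponent is optimal. For some target which belongs to $H^s(\Omega)$ for all $s<2$, both the expansion and the strong convergence of the controls fail.

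**Keywords:** Bang-bang control, Control constraints, Singular perturbation, Tikhonov regularization

**MSC:** 35B25, 49J45, 49K20, 49K40

## 1 Introduction

Controls are taken from $H^1(\Omega)$ when jumps are undesirable, or when the constraints are not weakly closed in $L^2(\Omega)$, see Clason et al. [2018]. The basic elliptic problem with box constraints and $H^1$-regularization was analyzed by Deng et al. [2018]. Newton and active set methods for it are studied in Christof and Wachsmuth [2023] and Papadopoulos and Hintermüller [2026]. These works keep the regularization parameter $\lambda$ fixed. In computations, it is very small. Deng et al. [2018] use $\lambda=10^{-6}$ and report steep controls which become smoother as $\lambda$ grows. This raises the question of what the regularization does to the solution, and of how much tracking accuracy it costs.

For $L^2$-regularization, this question has been studied in detail, see Wachsmuth and Wachsmuth [2011], von Daniels [2017], and Pörner and Wachsmuth [2017]. The controls then always converge strongly. Their rates are derived from conditions on the unknown solution, namely source conditions or bounds for the measure of the set where the adjoint state is small, see also Deckelnick and Hinze [2012]. Such conditions are hard to verify, and unregularized controls may switch infinitely often, see Zelikin and Borisov [1994]. For ordinary differential equations, Caponigro et al. [2018] estimate the cost of removing this chattering by a total variation term. For $H^1$-regularization with bounds, no sharp asymptotics seem to be known. The situation differs from the $L^2$-case since the limit control typically has an infinite $H^1$-norm.

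In the present paper, the leading term is determined without any condition on the unknown solution. Let the domain and the coefficients be smooth, let the bounds $\underline{\mathbf u},\overline{\mathbf u}$ be Lipschitz continuous with $\omega:=(\overline{\mathbf u}-\underline{\mathbf u})/2>0$ on $\overline\Omega$, and let the target belong to $H^2(\Omega)\cap L^\infty(\Omega)$. Denote the optimal value by $V(\lambda)$ and the adjoint state of the unregularized problem by $\bar p$. Theorem 5.1 states that

$$
V(\lambda)=V(0)+\frac95\,\lambda^{2/3}\int_{\{\bar p=0,\ \nabla\bar p\neq0\}}\Big(\frac{\omega^5\,|\nabla\bar p|}{3}\Big)^{1/3}\mathrm d\mathcal H^{d-1}+o(\lambda^{2/3}).
$$

The integral is finite even if the switching surface has infinite area. Singular regions and degenerate zeros of $\bar p$ do not contribute. The theorem also gives the convergence of states and controls and the shape of the transition layer. It covers certain discontinuous targets as well, including the one used by Deng et al. [2018]. Theorems 6.1 and 6.2 show that two derivatives of the target are the exact threshold in the Sobolev scale. Below it, the $H^1$-regularized controls can fail to converge in $L^2(\Omega)$, although the $L^2$-regularized ones converge.

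Near a nondegenerate zero of $\bar p$, the analysis resembles that of phase transitions in Modica [1987] and Blowey and Elliott [1991]. The difficulty lies in the degenerate zeros. There, the nonlocal tracking term, the gradient term, and the cost of leaving the bounds are all of the critical order $\lambda^{2/3}$. The tracking term is removed by passing to the regularized adjoint state, which has four derivatives uniformly in $\lambda$. A comparison control is then built from the first three derivatives of this function, and its energy is estimated on lines by Rolle's theorem. Length scales defined through derivatives are familiar from Fefferman and Phong [1978]. The first estimate on lines is a variant of known results on roots of smooth functions, see Colombini et al. [1983] and Ghisi and Gobbino [2013].

Section 2 states the problem and the assumptions, and Section 3 fixes the notation. Section 4 contains the estimates for transition layers. The main theorem is proved in Section 5. Its sharpness is discussed in Section 6.

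## 2 Problem statement and motivation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with boundary $\Gamma$. For $\lambda>0$, the following problem with $y,u\in H^1(\Omega)$ is considered:

$$
\begin{aligned}
\tfrac12\|y-\mathbf y_{\rm d}\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2+\tfrac\lambda2\|\nabla u\|_{L^2(\Omega)}^2&\to\min_{y,u}\\
\mathcal Ay:=-\nabla\cdot(\mathbf C\nabla y)+\mathbf ay&=u&&\text{in }\Omega\\
\vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf dy&=0&&\text{on }\Gamma\\
\underline{\mathbf u}\le u&\le\overline{\mathbf u}&&\text{a.e. in }\Omega.
\end{aligned}\tag{OC$_\lambda$}
$$

The choice $\alpha=\lambda$ gives the model problem of Deng et al. [2018]. Separate weights appear in Section 6.4 of that paper. The solution operator $u\mapsto y$ of the state equation is denoted by $\mathrm S$. The following assumption holds throughout.

**Assumption 2.1.**

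1. *The matrix function $\mathbf C$ is Lipschitz continuous, symmetric, and uniformly elliptic. The functions $\mathbf a\in L^\infty(\Omega)$ and $\mathbf d\in L^\infty(\Gamma)$ are nonnegative and not both zero. Moreover, $\mathbf y_{\rm d}\in L^2(\Omega)$.*
2. *The bounds are Lipschitz continuous, and $\underline{\mathbf u}<\overline{\mathbf u}$ on $\overline\Omega$.*
3. *The weight $\alpha=\alpha(\lambda)\ge0$ satisfies $\alpha=o(\lambda^{2/3})$ as $\lambda\to0$.*
4. *The operators $\mathrm S\colon L^2(\Omega)\to H^2(\Omega)$ and $\mathrm S^2\colon L^2(\Omega)\to H^4(\Omega)$ are continuous, and $\mathrm S^2$ maps bounded subsets of $L^\infty(\Omega)$ to relatively compact subsets of $C^1(\overline\Omega)$.*

**Definition 2.2.** *The target is called admissible if $\mathrm S\mathbf y_{\rm d}\in C^1(\overline\Omega)$ and if there are finitely many disjoint Lipschitz domains $\Omega_l\subset\Omega$, whose closures cover $\overline\Omega$, such that $\mathrm S\mathbf y_{\rm d}\in H^4(\Omega_l)$ for all $l$.*

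**Example 2.3.** (a) Let $\Gamma$, $\mathbf C$, $\mathbf a$, and $\mathbf d$ be of class $C^\infty$. This is called *the smooth case*. Then $\mathrm S\colon W^{k,r}(\Omega)\to W^{k+2,r}(\Omega)$ is continuous for all integers $k\ge0$ and all $1<r<\infty$, see Agmon et al. [1959]. Hence, Assumption 2.1(4) holds, and every target from $H^2(\Omega)\cap L^\infty(\Omega)$ is admissible.

(b) In the experiments of Deng et al. [2018], $\Omega=(0,1)^2$, $\mathcal A=-\Delta+1$, and $\mathbf d=0$. Even reflection turns the state equation into a periodic one, so Assumption 2.1(4) holds. Their target has the form $f_1(x_1)+f_2(x_2)$, where $f_1$ and $f_2$ are smooth apart from a jump of $f_1$ at $1/2$. Thus, $\mathrm S\mathbf y_{\rm d}$ is a sum of two piecewise smooth $C^1$-functions of one variable, and the target is admissible.

The operator $\mathrm S$ is self-adjoint on $L^2(\Omega)$. Since $\phi=\mathrm S\mathcal A\phi$ for test functions,

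$$
\Big|\int_\Omega u\phi\,\mathrm dx\Big|\le C\|\mathrm Su\|_{L^2(\Omega)}\|\phi\|_{H^2(\Omega)}\qquad\forall u\in L^2(\Omega)\ \forall\phi\in C_c^\infty(\Omega).\tag{1}
$$

In particular, $\mathrm S$ is injective. Therefore, (OC$_\lambda$) has a unique solution $(y_\lambda,u_\lambda)$, with value $V(\lambda)$. The *limit problem*, in which $\alpha=\lambda=0$ and $u\in L^2(\Omega)$, also has a unique solution $(\bar y,\bar u)$, with value $V(0)$. Set

$$
\mathcal E(\lambda):=V(\lambda)-V(0),\qquad e_\lambda:=\|y_\lambda-\bar y\|_{L^2(\Omega)},\qquad q:=\mathrm S(\mathbf y_{\rm d}-\bar y),\qquad q_\lambda:=\mathrm S(\mathbf y_{\rm d}-y_\lambda).
$$

The *switching function* $q=-\bar p$ is the negative adjoint state of the limit problem.

With $\mu:=(\overline{\mathbf u}+\underline{\mathbf u})/2$ and $\omega:=(\overline{\mathbf u}-\underline{\mathbf u})/2$, feasible controls are written as $\mu+\omega v$, $|v|\le1$. In particular, $\bar u=\mu+\omega\bar v$ and $u_\lambda=\mu+\omega v_\lambda$. A feasible control $\bar u$ solves the limit problem if and only if $q\bar v=|q|$ holds almost everywhere.

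If $q\in C^1(\overline\Omega)$, which is true for admissible targets, define

$$
\Sigma:=\{x\in\Omega\mid q(x)=0,\ \nabla q(x)\ne0\},\qquad \nu:=\big(\tfrac13\omega^5|\nabla q|\big)^{1/3}\,\mathcal H^{d-1}|_\Sigma,\qquad\mathcal P:=\nu(\Sigma).
$$

The next example shows that admissibility does not force any structure on $\bar u$.

**Example 2.4.** In the smooth case, choose any $q\in W^{4,\infty}(\Omega)$ with compact support and any feasible $\bar u$ with $q\bar v=|q|$. The target $\mathbf y_{\rm d}:=\mathrm S\bar u+\mathcal Aq$ is admissible, and the associated limit problem has the solution $\bar u$ with switching function $q$. Thus, $\{q=0\}$ can be any closed set containing a neighborhood of $\Gamma$, and $\bar u$ can be any feasible measurable function on it.

For $d=1$, let $q$ be a sum of disjointly supported functions $\ell_j^4\beta((x-x_j)/\ell_j)$. Here, $\beta\in C_c^\infty(0,1)$ has a simple zero, and $\ell_j=c/(j\log^2j)$ for $j\ge2$. Then $\sum_{x\in\Sigma}|q'(x)|^\kappa=\infty$ for every $\kappa<1/3$. Hence, $1/3$ is the smallest exponent for which an integral like $\mathcal P$ can be finite for all admissible targets.

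The following lemma removes the nonlocal term from the upper estimate. Let $T_\lambda(u)$ denote the sum of the two regularization terms in (OC$_\lambda$).

**Lemma 2.5.** *It holds that*

$$
\mathcal E(\lambda)=\tfrac12e_\lambda^2+T_\lambda(u_\lambda)+\int_\Omega\omega(|q|-qv_\lambda)\,\mathrm dx.\tag{2}
$$

*Furthermore, every $v\in H^1(\Omega)$ with $|v|\le1$ satisfies*

$$
\mathcal E(\lambda)+\tfrac12e_\lambda^2\le T_\lambda(\mu+\omega v)+\int_\Omega\omega q_\lambda(\bar v-v)\,\mathrm dx.\tag{3}
$$

*Proof.* Expanding the tracking term at $\bar u$ gives (2). By the optimality condition for (OC$_\lambda$), the control $u_\lambda$ minimizes $T_\lambda(u)-\int_\Omega q_\lambda u\,\mathrm dx$ over all feasible $u\in H^1(\Omega)$. Thus, the right-hand side of (3) is smallest for $v=v_\lambda$. From $q_\lambda-q=\mathrm S^2(\bar u-u_\lambda)$, one obtains $\int_\Omega(q_\lambda-q)(\bar u-u_\lambda)\,\mathrm dx=e_\lambda^2$. By (2), the smallest value equals $\mathcal E(\lambda)+\frac12e_\lambda^2$. $\square$

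## 3 Notation

The abbreviation

$$
\rho:=\lambda^{1/6}
$$

is used everywhere, so that $\lambda^{2/3}=\rho^4$. A norm without index is the $L^2(\Omega)$-norm, and $\|\cdot\|_1$ is the $L^1$-norm on the set under consideration. The Lebesgue measure of a set $B$ is $|B|$, and its indicator function is $1_B$. Gradients are measured in the Euclidean norm. For $k\ge2$, $|D^kg|:=\max_{|\beta|=k}|\partial^\beta g|$. The letters $c$ and $C$ denote positive constants which do not depend on $\lambda$.

An open cube $Q\supset\overline\Omega$ is fixed, and $X$ is the space of compactly supported functions from $H^4(Q)$. Each Lipschitz subdomain of $\Omega$ has a linear extension operator $\operatorname{Ext}$ which is continuous in $H^2$ and in $H^4$ and produces compact supports in $Q$, see [Adams and Fournier, 2003, Theorem 5.24].

Two standard facts are used without comment. First, the gradients of two Sobolev functions agree almost everywhere on the set where the functions agree. Second, on almost every line parallel to a coordinate axis, a Sobolev function has the corresponding one-dimensional Sobolev regularity.

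## 4 Transition layers

Section 4.1 provides the estimates which control degenerate zeros. Section 4.2 deals with nondegenerate zeros. Both are combined in Section 4.3.

### 4.1 On sums over nodal intervals

**Lemma 4.1.** *Let $I$ be a bounded open interval, $j\in\{1,2,3\}$, and let $h\in W^{j,1}(I)$ have compact support. For each component $J$ of $\{h\ne0\}$, set $M_J:=\max_J|h|$.*

*(a) It holds that $\sum_JM_J^{1/j}\le2|I|^{1-1/j}\|h^{(j)}\|_1^{1/j}$.*

*(b) Let $j=3$ and $h=h_0+\varphi$ with $h_0,\varphi\in W^{3,1}(I)$. For $\tau,\delta,\epsilon,\theta>0$, set*
$$B:=\{0<|h_0'|\le|\varphi'|+\epsilon\|h'''\|_1\}.$$
*Then*

$$
\sum_{M_J\ge\tau}\min\{M_J;\delta\}^{1/3}\le2|I|\Big(\frac{\delta^{1/3}}\epsilon+\theta\Big)+2\|h'''\|_1^{1/3}\Big(\frac{4\|\varphi'\|_1}{\theta\tau^{2/3}}+\int_B\big(1+4\theta^{-3}|h_0'''|\big)\,\mathrm dt\Big)^{2/3}.
$$

*Proof.* It suffices to treat finitely many components $(a_i,b_i)$, $i=1,\dots,n$, numbered from left to right, with maxima $M_i$. Let $b_{n+1}$ be the right end of $I$. Set $\hat J_i:=[a_i,b_{i+1}]$ and $L_i:=|\hat J_i|$. Almost every point lies in at most two of these intervals.

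The function $h$ vanishes at the three distinct points $a_i,b_i,b_{i+1}$. By Rolle's theorem, each of $h,\dots,h^{(j-1)}$ has a zero in $\hat J_i$. Therefore,

$$
\max_{\hat J_i}|h^{(k)}|\le L_i^{j-1-k}\int_{\hat J_i}|h^{(j)}|\,\mathrm dt\qquad(0\le k<j).\tag{4}
$$

Assertion (a) follows from (4) with $k=0$ and Hölder's inequality.

For (b), assume $M_i\ge\tau$ for all $i$. At most $2|I|/\epsilon$ indices satisfy $L_i>\epsilon$, and they contribute at most $2|I|\delta^{1/3}/\epsilon$. The indices with $M_i\le\theta^3L_i^3$ contribute at most $2\theta|I|$. Let $Y$ be the union of the remaining intervals $\hat J_i$. By (4) and Hölder's inequality, these contribute at most $2\|h'''\|_1^{1/3}|Y|^{2/3}$. It remains to bound $|Y|$.

Set $Z:=\{h_0'=0\}$. By (4), $|h'|\le\epsilon\|h'''\|_1$ on $Y$, so $Y\setminus Z\subset B$. Now consider a remaining interval with $|\hat J_i\cap Z|>0$. It contains two zeros of $h_0'$, and $h_0'''=0$ holds almost everywhere on $Z$. Rolle's theorem gives

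$$
M_i\le\int_{\hat J_i}\big(|h_0'|+|\varphi'|\big)\,\mathrm dt\le L_i^2\int_{\hat J_i\cap B}|h_0'''|\,\mathrm dt+\int_{\hat J_i}|\varphi'|\,\mathrm dt.
$$

One of the last two terms is at least $M_i/2$. Since $M_i\ge\theta^3L_i^3$ and $M_i\ge\tau^{2/3}\theta L_i$, it follows that

$$
L_i\le\frac2{\theta^3}\int_{\hat J_i\cap B}|h_0'''|\,\mathrm dt+\frac2{\theta\tau^{2/3}}\int_{\hat J_i}|\varphi'|\,\mathrm dt.
$$

Summation bounds $|Y\cap Z|$. Together with $|Y\setminus Z|\le|B|$, this proves (b). $\square$

For $k\in\{1,2,3\}$ and $a,b\in\mathbb R$, define

$$
n_k(b):=(|b|/\lambda)^{1/(k+2)},\qquad H_k(a,b):=\lambda n_k(b)^2\min\Big\{1;\frac{\lambda^2n_k(b)^{2k+2}}{a^2}\Big\}.
$$

For $a=0$, the minimum is read as $1$. The functions $H_k$ will dominate the energy density of the comparison control.

**Lemma 4.2.** *Let $\psi$ be continuously differentiable with $\psi'\ne0$ on an interval $J$. For each $\bar n>0$,*

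$$
\int_{J\cap\{n_k(\psi')\le\bar n\}}H_k(\psi,\psi')\,\mathrm dt\le10\lambda\bar n.
$$

*Proof.* Write $n=n_k(\psi')\le\bar n$ and $\zeta=|\psi|/\lambda$. Then

$$
H_k(\psi,\psi')=|\psi'|\min\{n^{-k};n^{k+2}\zeta^{-2}\}\le|\psi'|\min\{\zeta^{-k/(k+1)};\bar n^{k+2}\zeta^{-2}\}.
$$

The bound by $\zeta^{-k/(k+1)}$ is seen by distinguishing $n^{k+1}\ge\zeta$ from $n^{k+1}<\zeta$. Since $\psi$ is strictly monotone, the integral is at most

$$
2\lambda\int_0^\infty\min\{\zeta^{-k/(k+1)};\bar n^{k+2}\zeta^{-2}\}\,\mathrm d\zeta=2(k+2)\lambda\bar n.\qquad\square
$$

For $g\in X$, $\tau\ge0$, and $\delta\in(0,\infty]$, set

$$
\mathcal I_\lambda(g;\tau,\delta):=\rho^{-4}\sum_{i=1}^d\int_{\{\tau\le|\partial_ig|\le\delta\}}H_1(g,\partial_ig)\,\mathrm dx.
$$

**Lemma 4.3.** *Let $g\in X$.*

*(a) For $k\in\{2,3\}$, $\psi=\partial^\beta g$ with $|\beta|=k-1$, $1\le i\le d$, and $K\ge1$,*

$$
\int_{\{n_k(\partial_i\psi)\ge K/\rho\}}H_k(\psi,\partial_i\psi)\,\mathrm dx\le CK^{-1}\rho^4\|g\|_{H^4(Q)}^{1/(4-k)}.
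$$

*(b) It holds that $\mathcal I_\lambda(g;0,\infty)\le C\|g\|_{H^4(Q)}^{1/3}$ and $\lim_{\delta\to0}\limsup_{\lambda\to0}\mathcal I_\lambda(g;0,\delta)=0$.*

*(c) If the functions $g_\lambda\in X$ are bounded in $H^4(Q)$ and $\|g_\lambda-g\|_{H^2(Q)}=O(\rho^2)$, then*

$$
\lim_{K\to\infty,\ \delta\to0}\ \limsup_{\lambda\to0}\ \mathcal I_\lambda(g_\lambda;K\rho^3,\delta)=0.
$$

*The constants in (a) and (b) depend only on $Q$.*

*Proof.* Each integral is first taken along a line in the $i$-th direction. The resulting bounds are then integrated over all lines by means of Hölder's inequality.

(a) Take $h=\partial_i\psi$. A component $J$ of $\{h\ne0\}$ contributes only if $n_J:=n_k(M_J)\ge K/\rho$. By Lemma 4.2, its contribution is at most $10\lambda n_J$. Since $(k+2)/(4-k)\ge2$,

$$
\lambda n_J=\rho^5(\rho n_J)\le\rho^5K^{-1}(\rho n_J)^{(k+2)/(4-k)}=K^{-1}\rho^4M_J^{1/(4-k)}.
$$

Lemma 4.1(a) with $j=4-k$ gives the claim.

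(b), (c) Take $h=\partial_ig$. By Lemma 4.2, the integral along a line which appears in $\mathcal I_\lambda(g;\tau,\delta)$ is at most $10\rho^4\sum_{M_J\ge\tau}\min\{M_J;\delta\}^{1/3}$. Lemma 4.1(a) yields the first claim in (b).

For (c), apply the same estimate to $g_\lambda$, and use Lemma 4.1(b) with $h_0=\partial_ig$ and $\varphi=\partial_i(g_\lambda-g)$. This gives

$$
\mathcal I_\lambda(g_\lambda;K\rho^3,\delta)\le C\Big(\frac{\delta^{1/3}}\epsilon+\theta\Big)+C\sum_{i=1}^d\Big(\frac1{\theta K^{2/3}}+\int_{B_i}\big(1+\theta^{-3}|\partial_i^4g|\big)\,\mathrm dx\Big)^{2/3}.
$$

Here, $B_i=\{0<|\partial_i^2g|\le|\partial_i^2(g_\lambda-g)|+\epsilon N_i\}$, and $N_i(x)$ is the $L^1$-norm of $\partial_i^4g_\lambda$ on the line through $x$. Chebyshev's inequality shows

$$
|B_i|\le\big|\{0<|\partial_i^2g|\le2\sqrt\epsilon\}\big|+C\rho^2/\sqrt\epsilon+C\sqrt\epsilon.
$$

Thus, $\limsup_{\lambda\to0}|B_i|$ tends to zero as $\epsilon\to0$. By the absolute continuity of the integral, (c) follows upon choosing first $\theta$, then $K$ and $\epsilon$, and finally $\delta$.

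For $g_\lambda=g$, one has $\varphi=0$, so the bound from Lemma 4.1(b) does not depend on $\tau$. Letting $\tau\to0$ proves the second claim in (b). $\square$

### 4.2 On the energy of a regular layer

The profile of the layer is

$$
U(z):=\tfrac12(3z-z^3)\quad\text{for }|z|\le1,\qquad U(z):=\operatorname{sign}z\quad\text{for }|z|>1.
$$

Set $W(z):=\frac12U'(z)^2+3|z|(1-|U(z)|)$. Direct integration gives

$$
\int_{\mathbb R}U'(z)^2\,\mathrm dz=\tfrac{12}5,\qquad\int_{\mathbb R}W(z)\,\mathrm dz=\int_{-1}^1\big(3|z|-\tfrac12U'(z)^2\big)\,\mathrm dz=\tfrac95.\tag{5}
$$

For a function $g$ on $\Omega$, define

$$
\sigma_g:=\frac{|\nabla g|}{3\omega},\qquad m_1:=\Big(\frac{\sigma_g}\lambda\Big)^{1/3},\qquad z_g:=\frac g{3\lambda\omega m_1^2}\quad\text{where }\nabla g\ne0.
$$

If $g$ is affine and $\omega$ is constant, then $u=\omega U(z_g)$ solves $-\lambda\Delta u=g$ in a layer of half-width $1/m_1$ and reaches $\pm\omega$ with zero slope.

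Let $|\partial_ig|$ be the largest partial derivative at a given point. Then $n_1(\partial_ig)$ is comparable to $m_1$ there. Hence, for every $m>0$,

$$
m\ge m_1,\quad|g|\le3\lambda\omega m^2\qquad\Longrightarrow\qquad\lambda m_1^6m^{-4}\le CH_1(g,\partial_ig).\tag{6}
$$

**Lemma 4.4.** *Let the target be admissible, and let $g_\lambda\to q$ in $C^1(\overline\Omega)$. Let $\chi\in C(\overline\Omega)$ vanish near $\{\nabla q=0\}$. Let $F\colon\mathbb R\to\mathbb R$ be bounded, compactly supported, and piecewise continuous. With $m_1$ formed from $g_\lambda$,*

$$
\lim_{\lambda\to0}\rho^{-4}\int_\Omega\chi\,\lambda\omega^2m_1^2F(z_{g_\lambda})\,\mathrm dx=\int_{\mathbb R}F\,\mathrm dz\int_\Sigma\chi\,\mathrm d\nu.
$$

*Proof.* At $\mathcal H^{d-1}$-almost every point of $\Gamma\cap\{q=0\}$, the tangential gradient of $q$ vanishes. By the boundary condition, so does the conormal derivative. Ellipticity then gives $\nabla q=0$, which means

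$$
\mathcal H^{d-1}\big(\Gamma\cap\{q=0,\ \nabla q\ne0\}\big)=0.\tag{7}
$$

It suffices to treat $\chi\ge0$ and continuous $F$, since general $F$ can be enclosed between continuous functions with almost the same integral. Write $\sigma=\sigma_{g_\lambda}$. By the coarea formula, the expression under the limit equals

$$
\int_{\mathbb R}\int_{\Omega\cap\{g_\lambda=\lambda^{1/3}t\}}\frac{\chi\omega^2\sigma^{2/3}}{|\nabla g_\lambda|}\,F\Big(\frac t{3\omega\sigma^{2/3}}\Big)\,\mathrm d\mathcal H^{d-1}\,\mathrm dt.
$$

Only a bounded range of $t$ matters, and the integrand converges uniformly.

Extend $g_\lambda$ and $q$ beyond $\overline\Omega$ such that the $C^1$-convergence persists, see Whitney [1934]. Near the support of $\chi$, the implicit function theorem represents the level sets locally as graphs. These converge in $C^1$ to $\{q=0\}$, uniformly for bounded $t$. Hence, their surface measures are uniformly bounded and converge weakly. By (7), the same is true for their restrictions to $\Omega$. Dominated convergence and integration in $t$ yield the density $\omega^2\sigma_q^{1/3}\int F\,\mathrm dz$ on $\Sigma$. Finally, $\omega^2\sigma_q^{1/3}=(\omega^5|\nabla q|/3)^{1/3}$. $\square$

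With $m_1$ formed from $q$, the gradient of the layer is modeled by

$$
G_\lambda:=\omega m_1U'(z_q)\frac{\nabla q}{|\nabla q|}\quad\text{where }\nabla q\ne0,\qquad G_\lambda:=0\quad\text{elsewhere}.\tag{8}
$$

**Lemma 4.5.** *If the target is admissible, then $\mathcal P<\infty$, and*

$$
\lim_{\lambda\to0}\rho^2\int_\Omega\phi|G_\lambda|^2\,\mathrm dx=\tfrac{12}5\int_\Sigma\phi\,\mathrm d\nu\qquad\forall\phi\in C(\overline\Omega).
$$

*Proof.* If $\phi$ vanishes near $\{\nabla q=0\}$, the formula follows from Lemma 4.4 and (5). Let $q^l\in X$ extend $q|_{\Omega_l}$. By (6) with $m=m_1$,

$$
\rho^2\int_{\{\sigma_q\le\delta\}}|G_\lambda|^2\,\mathrm dx\le C\sum_l\mathcal I_\lambda(q^l;0,C\delta)\qquad\forall\delta\in(0,\infty].
$$

For $\delta=\infty$, Lemma 4.3(b) bounds the right-hand side. Letting $\phi$ increase to $1$ on $\{\nabla q\ne0\}$ gives $\mathcal P<\infty$. For $\delta\to0$, Lemma 4.3(b) shows that $\{\sigma_q\le\delta\}$ is negligible. This proves the formula for general $\phi$. $\square$

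### 4.3 Constructing a comparison control

Fix a partition $\{\Omega_l\}$ as in Definition 2.2, and let $\operatorname{dist}$ denote the distance to $\bigcup_l\partial\Omega_l$. Let $g\in H^2(\Omega)$ agree on each $\Omega_l$ with some $g^l\in X$, where $\|g^l\|_{H^4(Q)}\le A$. Choose $K\ge1$ and $\delta\in(0,1]$, as well as $b\in C_c^\infty(\Omega)$ with $|b|\le1$. For $\lambda$ so small that $K\rho\le\delta^{1/3}$, define

$$
m_2:=(|D^2g|/\lambda)^{1/4},\qquad m_3:=(|D^3g|/\lambda)^{1/5},\qquad m_*:=(\delta/\lambda)^{1/3},
$$

$$
m:=\max\Big\{m_1;\ \min\big\{m_*;\ \max\{m_2;m_3;K/\rho;1/\operatorname{dist}\}\big\}\Big\},
$$

$$
z:=\frac g{3\lambda\omega m^2},\qquad v:=U(z)+b\,(1-|U(z)|).\tag{9}
$$

The number $1/m$ is the local width of the layer, and $m\ge K/\rho$. On $\{\sigma_g>\delta\}$, it holds that $m=m_1$. Where $g$ is very flat, $v$ follows the prescribed function $b$. For a measurable function $v_0$ with $|v_0|\le1$, the energy density of $v$ is

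$$
\mathfrak e:=\tfrac\lambda2\omega^2|\nabla v|^2+\omega\max\{0;g(v_0-v)\}.
$$

**Proposition 4.6.** *It holds that $v\in H^1(\Omega)$ and $|v|\le1$. The following estimates hold with constants depending only on $A$, $Q$, $\omega$, and the partition.*

*(a) The degenerate part satisfies*

$$
\rho^{-4}\int_{\{\sigma_g\le\delta\}}\mathfrak e\,\mathrm dx\le C\Big(K^{-1}+\delta^{1/3}+K^2\|v_0-b\|_1+\sum_l\mathcal I_\lambda(g^l;cK\rho^3,C\delta)+\rho^2(1+\|\nabla b\|^2)\Big).
$$

*(b) If the support of $b$ does not meet $\{\sigma_g>\delta,\ |z|<1\}$, then*

$$
\int_{\{\sigma_g>\delta\}}\mathfrak e\,\mathrm dx\le\int_{\{\sigma_g>\delta\}}\lambda\omega^2m_1^2W(z_g)\,\mathrm dx+C\delta^{-2}\rho^5\le C\rho^4+C\delta^{-2}\rho^5.
$$

*Proof.* Since $m\ge K/\rho$, the function $m$ depends Lipschitz continuously on $(\sigma_g,D^2g,D^3g,\operatorname{dist})$. Hence, it belongs to each $H^1(\Omega_l)$. On $\{\operatorname{dist}<1/m_*\}$, it equals $\max\{m_1;m_*\}\in H^1(\Omega)$. Therefore, $m$ and $v$ belong to $H^1(\Omega)$. The bound $|v|\le1$ is clear.

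Outside $\Lambda:=\{|z|<1\}$, one has $v=\operatorname{sign}g$, so $\mathfrak e=0$ almost everywhere. On $\Lambda$,

$$
\nabla z=\frac{\nabla g}{3\lambda\omega m^2}-z\Big(\frac{2\nabla m}m+\frac{\nabla\omega}\omega\Big),\qquad|\nabla v|\le C\Big(\frac{m_1^3}{m^2}+\frac{|\nabla m|}m+1+|\nabla b|\Big).\tag{10}
$$

Moreover, $g(v-b)=gU(z)(1-b\operatorname{sign}z)\ge0$. Consequently,

$$
g(v_0-v)\le|g|\,|v_0-b|\le C\lambda m^2|v_0-b|\qquad\text{on }\Lambda.\tag{11}
$$

(a) On $\{\sigma_g\le\delta\}$, it holds that $m=\min\{m_*;M\}$, where

$$
M:=\max\{m_1;m_2;m_3;K/\rho;1/\operatorname{dist}\}.
$$

The gradient of $m$ vanishes where $m=m_*$ or $m=K/\rho$. It is at most $m^2$ where $m=1/\operatorname{dist}$. Where $m=M=m_k$, one has $|\nabla m|/m\le C(1+|D^{k+1}g|/(\lambda m^{k+2}))$. For $k\le2$, this is at most $C(1+m)$, since $|D^{k+1}g|=\lambda m_{k+1}^{k+3}$ and $m_{k+1}\le m$. Thus, in all cases,

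$$
\frac{|\nabla m|}m\le C\Big(1+m+\frac{|D^4g|}{\lambda m^5}\Big).
$$

Together with (10), (11), and $m\ge K/\rho$, this gives

$$
\mathfrak e\le C\lambda m^2+CK^{-10}\rho^4|D^4g|^2+C\lambda(1+|\nabla b|^2)\qquad\text{on }\Lambda\cap\{\sigma_g\le\delta\}.
$$

The integrals of the last two terms are covered by the claimed bound. For the first term, the set $\Lambda\cap\{\sigma_g\le\delta\}$ is split according to the expression which attains $M$.

*Case $M=1/\operatorname{dist}$.* Since $|\{\operatorname{dist}<t\}|\le Ct$,

$$
\lambda\int_\Omega\min\{m_*;1/\operatorname{dist}\}^2\,\mathrm dx\le C\lambda m_*=C\delta^{1/3}\rho^4.
$$

*Case $M=m_k$ with $k\in\{2,3\}$.* Choose $i$ and $\psi=\partial^\beta g$, $|\beta|=k-1$, with $|\partial_i\psi|=|D^kg|$. Then $n_k(\partial_i\psi)=m_k\ge K/\rho$. From $m_{k-1}\le m_k$, one obtains $|\psi|\le C\lambda m_k^{k+1}$. Hence, $\lambda m^2\le\lambda m_k^2\le CH_k(\psi,\partial_i\psi)$. By Lemma 4.3(a), applied to each $g^l$, this case contributes at most $CK^{-1}\rho^4$.

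*Case $M=m_1$ or $M=K/\rho$.* Here, $m=M$. If $m=m_1$, then $\lambda m^2=\lambda m_1^6m^{-4}$. If $m=K/\rho$, then $\nabla m=0$, and (10) and (11) give the sharper bound

$$
\mathfrak e\le C\lambda m_1^6m^{-4}+CK^2\rho^4|v_0-b|+C\lambda(1+|\nabla b|^2).
$$

In both situations, it remains to integrate $\lambda m_1^6m^{-4}$. Where $m_1\le K^{1/2}/\rho$, this function is at most $K^{-1}\rho^4$. Elsewhere, the largest partial derivative satisfies $cK\rho^3\le|\partial_ig|\le C\delta$. By (6), the integral over that part is at most $C\rho^4\sum_l\mathcal I_\lambda(g^l;cK\rho^3,C\delta)$. This proves (a).

(b) On $\Lambda\cap\{\sigma_g>\delta\}$, it holds that $m=m_1$ and $v=U(z_g)$. The second term of $\mathfrak e$ is at most

$$
\omega|g|(1-|U(z_g)|)=3\lambda\omega^2m_1^2|z_g|(1-|U(z_g)|).
$$

By (10), $|\nabla v|\le m_1U'(z_g)+C(1+|D^2g|/\delta)$. The second summand has $L^2$-norm at most $C/\delta$. By (6) and Lemma 4.3(b), the integral of $\lambda m_1^2$ over $\{|z_g|<1\}$ is at most $C\rho^4$. Expanding $|\nabla v|^2$ and using the Cauchy–Schwarz inequality gives both inequalities. $\square$

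The choice $K=\delta=1$, $b=0$ and Lemma 4.3(b) yield the following uniform bound.

**Corollary 4.7.** *For each $\lambda\in(0,1]$, there is $v\in H^1(\Omega)$ with $|v|\le1$ and $\int_\Omega\mathfrak e\,\mathrm dx\le C\lambda^{2/3}$. The constant depends only on $A$, $Q$, $\omega$, and the partition.*

## 5 Passing to the limit

The main result can now be proved.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let the target be admissible. Then $\mathcal P<\infty$, and the following statements hold as $\lambda\to0$.*

*(i) The optimal values satisfy*

$$
V(\lambda)=V(0)+\tfrac95\mathcal P\lambda^{2/3}+o(\lambda^{2/3}).
$$

*(ii) The states and controls satisfy*

$$
\|y_\lambda-\bar y\|_{L^2(\Omega)}=o(\lambda^{1/3}),\qquad\|u_\lambda-\bar u\|_{L^2(\Omega)}\to0.
$$

*(iii) With $G_\lambda$ from (8), it holds that $\|\nabla u_\lambda-G_\lambda\|_{L^2(\Omega)}=o(\lambda^{-1/6})$ and*

$$
\lambda^{1/3}\int_\Omega\phi|\nabla u_\lambda|^2\,\mathrm dx\to\tfrac{12}5\int_\Sigma\phi\,\mathrm d\nu\qquad\forall\phi\in C(\overline\Omega).
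$$

*Proof.* The finiteness of $\mathcal P$ is part of Lemma 4.5.

**Step 1: A priori bounds.** The functions $q_\lambda-q=\mathrm S^2(\bar u-u_\lambda)$ are bounded in $H^4(\Omega)$. Let $q^l\in X$ extend $q|_{\Omega_l}$, and set $q_\lambda^l:=q^l+\operatorname{Ext}(q_\lambda-q)$. Then Section 4.3 applies to $g=q_\lambda$ and $v_0=\bar v$, with $A$ independent of $\lambda$. Since $\mu$ and $\omega$ are Lipschitz continuous, (3) gives, for each function $v$ from (9),

$$
\mathcal E(\lambda)+\tfrac12e_\lambda^2\le\int_\Omega\mathfrak e\,\mathrm dx+C\Big(\alpha+\lambda+\lambda^{1/2}\Big(\int_\Omega\mathfrak e\,\mathrm dx\Big)^{1/2}\Big).\tag{12}
$$

Corollary 4.7 and (2) now show

$$
\mathcal E(\lambda)=O(\rho^4),\qquad e_\lambda=O(\rho^2),\qquad\|\nabla u_\lambda\|=O(\rho^{-1}).\tag{13}
$$

Since $q_\lambda-q=\mathrm S(\bar y-y_\lambda)$, it follows that $\|q_\lambda^l-q^l\|_{H^2(Q)}=O(\rho^2)$. By the compactness in Assumption 2.1(4), $q_\lambda\to q$ holds in $C^1(\overline\Omega)$.

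**Step 2: The upper bound.** Fix $\varepsilon>0$. By Step 1, Lemma 4.3(c) applies. Hence, $K$ and $\delta$ can be chosen such that

$$
K^{-1}+\delta^{1/3}+\limsup_{\lambda\to0}\sum_l\mathcal I_\lambda(q_\lambda^l;cK\rho^3,C\delta)\le\varepsilon.
$$

The compact set $\Sigma_\delta:=\{x\in\overline\Omega\mid q(x)=0,\ \sigma_q(x)\ge\delta\}$ has Lebesgue measure zero. Thus, there is $b\in C_c^\infty(\Omega\setminus\Sigma_\delta)$ with $|b|\le1$ and $K^2\|\bar v-b\|_1\le\varepsilon$.

On $\{\sigma_{q_\lambda}>\delta,\ |z|<1\}$, one has $|q_\lambda|\le C\lambda^{1/3}$. By the $C^1$-convergence, this set does not meet the support of $b$ for small $\lambda$. Hence, both parts of Proposition 4.6 apply.

Choose a continuous function $0\le\chi\le1$ which equals $1$ on $\{\sigma_q\ge\delta/2\}$ and $0$ on $\{\sigma_q\le\delta/4\}$. For small $\lambda$, it equals $1$ on $\{\sigma_{q_\lambda}>\delta\}$. Proposition 4.6, Lemma 4.4 with $F=W$, and (5) give

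$$
\limsup_{\lambda\to0}\rho^{-4}\int_\Omega\mathfrak e\,\mathrm dx\le\tfrac95\mathcal P+C\varepsilon.
$$

The constant does not depend on $\varepsilon$. By (12),

$$
\limsup_{\lambda\to0}\rho^{-4}\big(\mathcal E(\lambda)+\tfrac12e_\lambda^2\big)\le\tfrac95\mathcal P.\tag{14}
$$

**Step 3: The lower bound.** In this step, $m_1$ is formed from $q$, and $\Lambda:=\{|z_q|<1\}$. Fix $\chi\in C_c^\infty(\Omega\cap\{\nabla q\ne0\})$ with $0\le\chi\le1$. Then $\chi G_\lambda$ is a compactly supported $H^1$-field. On $\Lambda$, one has $U''(z_q)=-3z_q$ and $3\lambda\omega m_1^2z_q=q$. Differentiating (8) therefore gives

$$
-\lambda\,\nabla\cdot(\chi G_\lambda)=\chi1_\Lambda q+R_\lambda,\qquad|R_\lambda|\le C_\chi\rho^4(1+|D^2q|)\,1_{\Lambda\cap\operatorname{supp}\chi}.
$$

Since $|\Lambda\cap\operatorname{supp}\chi|\to0$, it holds that $\|R_\lambda\|_1=o(\rho^4)$. Lemma 4.5 shows $\lambda\int_\Omega\chi G_\lambda\cdot\nabla\mu\,\mathrm dx=O(\rho^5)$. Integration by parts yields

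$$
\lambda\int_\Omega\chi G_\lambda\cdot\nabla u_\lambda\,\mathrm dx=\int_\Lambda\chi\omega qv_\lambda\,\mathrm dx+o(\rho^4).
$$

Now complete the square in (2). Using $\chi^2\le\chi$ and $|q|-qv_\lambda\ge\chi1_\Lambda(|q|-qv_\lambda)$, one obtains

$$
\mathcal E(\lambda)\ge\tfrac12e_\lambda^2+\tfrac\lambda2\|\nabla u_\lambda-\chi G_\lambda\|^2+\int_\Lambda\chi\big(\omega|q|-\tfrac\lambda2|G_\lambda|^2\big)\,\mathrm dx+o(\rho^4).
$$

The integrand equals $\chi\lambda\omega^2m_1^2\big(3|z_q|-\frac12U'(z_q)^2\big)$. By Lemma 4.4 and (5),

$$
\mathcal E(\lambda)\ge\tfrac12e_\lambda^2+\tfrac\lambda2\|\nabla u_\lambda-\chi G_\lambda\|^2+\tfrac95\rho^4\int_\Sigma\chi\,\mathrm d\nu+o(\rho^4).\tag{15}
$$

**Step 4: Values, states, and gradients.** The number $\int_\Sigma(1-\chi)\,\mathrm d\nu$ can be made arbitrarily small by the choice of $\chi$. Hence, (14) and (15) prove (i). They also give

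$$
\limsup_{\lambda\to0}\big(\rho^{-4}e_\lambda^2+\tfrac12\rho^2\|\nabla u_\lambda-\chi G_\lambda\|^2\big)\le\tfrac95\int_\Sigma(1-\chi)\,\mathrm d\nu.
$$

By Lemma 4.5, $\rho^2\|(1-\chi)G_\lambda\|^2\to\frac{12}5\int_\Sigma(1-\chi)^2\,\mathrm d\nu$. It follows that $e_\lambda=o(\rho^2)$ and $\rho\|\nabla u_\lambda-G_\lambda\|\to0$. Another application of Lemma 4.5 completes the proof of (iii).

**Step 5: Controls.** Fix $\Omega'\Subset\Omega$ and $\varepsilon>0$. Let $\psi_t$ be a standard mollifier of radius $t=\varepsilon\rho$. For small $\lambda$, (1) and (13) give

$$
\|(u_\lambda-\bar u)*\psi_t\|_{L^2(\Omega')}\le Ct^{-2}e_\lambda,\qquad\|u_\lambda-u_\lambda*\psi_t\|_{L^2(\Omega')}\le t\|\nabla u_\lambda\|\le C\varepsilon.
$$

The first bound tends to zero by Step 4, and $\bar u*\psi_t\to\bar u$ in $L^2(\Omega')$. Thus, $\limsup_{\lambda\to0}\|u_\lambda-\bar u\|_{L^2(\Omega')}\le C\varepsilon$. Since $\varepsilon$ and $\Omega'$ are arbitrary and the controls are uniformly bounded, (ii) follows. $\square$

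The theorem shows that the loss of tracking accuracy can be read off from the regularized solution alone.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1,*

$$
\tfrac12\|y_\lambda-\mathbf y_{\rm d}\|^2-\tfrac12\|\bar y-\mathbf y_{\rm d}\|^2=\tfrac35\mathcal P\lambda^{2/3}+o(\lambda^{2/3}).
$$

*If $\Sigma\ne\emptyset$, then the quotient of the left-hand side and $\frac\lambda4\|\nabla u_\lambda\|^2$ tends to $1$.*

*Proof.* The left-hand side equals $\mathcal E(\lambda)-T_\lambda(u_\lambda)$. Theorem 5.1(iii) gives $\lambda\|\nabla u_\lambda\|^2=\frac{12}5\mathcal P\lambda^{2/3}+o(\lambda^{2/3})$, and the formula follows from (i). If the $C^1$-hypersurface $\Sigma$ is nonempty, then $\mathcal P>0$. $\square$

**Remark 5.3.** In the sense of Theorem 5.1(iii), the control passes from one bound to the other along a cubic profile of half-width $(3\lambda\omega/|\nabla\bar p|)^{1/3}$. The weight $\alpha$ does not enter any leading term. A weak influence of $\alpha$ was observed numerically, for the problem without bounds, in [Deng et al., 2018, Section 6.4]. By Example 2.3(b), the theorem applies to the continuous problem behind their experiments with the bounds $-2$ and $5$.

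## 6 Discussion of the regularity of the target

This section is restricted to the smooth case of Example 2.3(a). First, rates for less regular targets are derived.

**Theorem 6.1.** *In the smooth case, let $\mathbf y_{\rm d}\in H^s(\Omega)$ with $0\le s\le2$. Then, as $\lambda\to0$,*

$$
V(\lambda)-V(0)+\|y_\lambda-\bar y\|_{L^2(\Omega)}^2=O\big(\lambda^{(2+s)/(4+s)}\big).
$$

*Proof.* For $g\in L^1(\Omega)$, set

$$
\Phi_\lambda(g):=\inf\Big\{\lambda\|\nabla v\|^2+\int_\Omega(|g|-gv)\,\mathrm dx\ \Big|\ v\in H^1(\Omega),\ |v|\le1\Big\}.
$$

If $\|g\|_{H^4(\Omega)}\le1$, then $\Phi_\lambda(g)\le C\lambda^{2/3}$. For $\lambda\le1$, this is Corollary 4.7 with $v_0=\operatorname{sign}g$. For $\lambda>1$, take $v=0$.

Furthermore, $\Phi_\lambda(tg)=t\Phi_{\lambda/t}(g)$ for $t>0$, and $\Phi_\lambda$ is Lipschitz continuous on $L^1(\Omega)$ with constant $2$. Consequently,

$$
\Phi_\lambda(g_1+g_2)\le2\|g_1\|_1+C\lambda^{2/3}\|g_2\|_{H^4(\Omega)}^{1/3}.
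$$

The functions $q_\lambda$ are bounded in $H^{2+s}(\Omega)$. Extension and a Fourier cutoff at frequency $1/t$, $t\le1$, give $q_\lambda=g_1+g_2$ with $\|g_1\|\le Ct^{2+s}$ and $\|g_2\|_{H^4(\Omega)}\le Ct^{s-2}$. The choice $t=\lambda^{1/(4+s)}$ yields $\Phi_\lambda(q_\lambda)\le C\lambda^{(2+s)/(4+s)}$. Finally, (3) implies $\mathcal E(\lambda)+\frac12e_\lambda^2\le C(\alpha+\lambda+\Phi_\lambda(q_\lambda))$. $\square$

In the next construction, the switching function pins the control to the upper bound on many thin slabs. The gradient term then spreads these values over a set of fixed measure.

**Theorem 6.2.** *In the smooth case, let $\underline{\mathbf u}=-1$, $\overline{\mathbf u}=1$, and $s\in(0,2]$. There are a bounded target which belongs to $H^{s'}(\Omega)$ for all $s'<s$, a sequence $\lambda_j\to0$, and $c>0$ such that $q\in C^2(\overline\Omega)$, $\Sigma=\emptyset$, and*

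$$
V(\lambda_j)-V(0)\ge c\lambda_j^{(2+s)/(4+s)},\qquad\|u_{\lambda_j}-\bar u\|_{L^1(\Omega)}\ge c
$$

*for all large $j$.*

*Proof.* **Step 1: The data.** Choose an even function $w\in C_c^\infty(-\frac12,\frac12)$ with mean zero, $|w|\le1$, and $w=1$ on $[-\frac1{16},\frac1{16}]$. It is the second derivative of a function from $C_c^\infty(-\frac12,\frac12)$. Set $\Psi(x):=w(x_1)\cdots w(x_d)$. Choose $0\le\beta\in C_c^\infty((-\frac1{16},\frac1{16})^d)$ with $\beta\ge1$ on $[-\frac1{32},\frac1{32}]^d$.

For a closed axis-parallel cube $R$ with center $a$ and side $r$, and for $\theta\in(0,1]$, write $x=(x_1,x')$ and define

$$
\xi_{R,\theta}(x):=\Big(\frac{x_1-a_1}{\theta r},\frac{x'-a'}r\Big),\qquad R^\theta:=\xi_{R,\theta}^{-1}\big([-\tfrac12,\tfrac12]^d\big).
$$

Let $\theta_j:=2^{-j}\theta_0$ for $j\ge1$, where $\theta_0\in(0,\frac18]$ is fixed in Step 3.

Numbers $r_j$ and finite families $\mathcal R_j$ of cubes of side $r_j$ are chosen inductively. After all slabs $R^{\theta_l}$ with $R\in\mathcal R_l$, $l<j$, are removed from $\Omega$, an open set of measure at least $\frac78|\Omega|$ remains. For small $r_j$, it contains a family $\mathcal R_j$ of cubes with disjoint interiors and total volume at least $\frac34|\Omega|$. Define

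$$
\bar u_j:=\sum_{R\in\mathcal R_j}\Psi\circ\xi_{R,\theta_j},\qquad w_j:=\sum_{R\in\mathcal R_j}\Psi\circ\xi_{R,1},\qquad q_j:=\frac{jr_j^{2+s}}{\theta_j}\sum_{R\in\mathcal R_j}\beta\circ\xi_{R,\theta_j}.
$$

With $r_0:=1$, it is additionally required that

$$
r_j\le2^{-j^2},\qquad jr_j^2\le2^{-j}r_{j-1}^4,\qquad r_j\Big\|\nabla\sum_{l<j}\bar u_l\Big\|\le1.
$$

Set $\bar u:=\sum_j\bar u_j$, $q:=\sum_jq_j$, $\mathbf y_{\rm d}:=\mathrm S\bar u+\mathcal Aq$, and $\lambda_j:=r_j^{4+s}$.

For $0\le t<2+s$, one has $\|q_j\|_{C^t}\le Cj\theta_j^{-5}r_j^{2+s-t}$, so the series for $q$ converges in $C^t(\overline\Omega)$. Hence, the target has the asserted regularity, and $q=\mathrm S\mathcal Aq$. The functions $\bar u_j$ have disjoint supports, $q\ge0$, and $\bar u=1$ on $\{q>0\}$. Therefore, $\bar u$ solves the limit problem with switching function $q$, and $\Sigma=\emptyset$. Moreover, $\int_\Omega\bar u\,\mathrm dx=0$ and $\|\bar u\|_1\le\theta_0|\Omega|$.

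**Step 2: An upper bound.** From now on, $j$ is large, and constants depend neither on $j$ nor on $\theta_0$. The control $u:=\sum_{l<j}\bar u_l+w_j$ is feasible and equals $1$ on the supports of $q_1,\dots,q_j$. Thus,

$$
\int_\Omega q(\bar u-u)\,\mathrm dx\le C\sum_{l>j}lr_l^{2+s}\le Cr_j^4.
$$

The functions $\bar u_l$ and $w_l$ have the form $\partial_1^2\phi$ with $\phi\in C_c^\infty(\Omega)$ and $|\phi|\le Cr_l^2$. By duality, $\|\mathrm S\partial_1^2\phi\|\le C\|\phi\|$. This gives $\|\mathrm S(u-\bar u)\|\le Cr_j^2$. Finally, $T_{\lambda_j}(u)\le C(\lambda_j^{2/3}+\lambda_jr_j^{-2})\le Cr_j^{2+s}$.

Altogether, $\mathcal E(\lambda_j)\le Cr_j^{2+s}$. For $u^j:=u_{\lambda_j}$, identity (2) yields

$$
r_j\|\nabla u^j\|\le C,\qquad\int_\Omega q_j(1-u^j)\,\mathrm dx\le Cr_j^{2+s},\qquad e_{\lambda_j}\to0.\tag{16}
$$

**Step 3: Failure of strong convergence.** For $0<\kappa\le\frac12$, let $B_j^\kappa$ be the union, over the centers $a$ of the cubes in $\mathcal R_j$, of the boxes

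$$
\{|x_1-a_1|\le\kappa r_j,\ |x'-a'|_\infty\le r_j/32\}.
$$

Its measure is comparable to $\kappa$. By (16), the mean of $1-u^j$ over $B_j^{\theta_j/32}$ is at most $C/j$. Integration in the $x_1$-direction and the Cauchy–Schwarz inequality give

$$
\frac1{|B_j^\kappa|}\int_{B_j^\kappa}(1-u^j)\,\mathrm dx\le\frac Cj+C\kappa^{1/2}r_j\|\nabla u^j\|\qquad\text{for }\theta_j/32\le\kappa\le\tfrac12.\tag{17}
$$

By (16), $\kappa$ can be fixed such that the last term is at most $1/4$. Then $\int_{B_j^\kappa}u^j\,\mathrm dx\ge\frac12|B_j^\kappa|\ge c_1$ for large $j$, where $c_1>0$ does not depend on $\theta_0$. Choosing $\theta_0\le c_1/(2|\Omega|)$ gives $\|u^j-\bar u\|_1\ge c_1/2$.

**Step 4: The lower bound.** Let $Y_j$ be the union of the cubes in $\mathcal R_j$. Estimate (17) with $\kappa=\frac12$ and Poincaré's inequality on each cube show

$$
\int_{Y_j}(1-u^j)\,\mathrm dx\le C/j+Cr_j\|\nabla u^j\|.
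$$

By (1) and (16), $u^j\rightharpoonup\bar u$ in $L^2(\Omega)$, so $\int_\Omega(1-u^j)\,\mathrm dx\to|\Omega|$. The set $\Omega\setminus Y_j$ contributes at most $|\Omega|/2$ to this integral. Hence, $r_j\|\nabla u^j\|\ge c$ for large $j$. Now (2) gives $\mathcal E(\lambda_j)\ge c\lambda_jr_j^{-2}=c\lambda_j^{(2+s)/(4+s)}$. $\square$

Applying Theorem 6.2 with slightly larger values of $s$ shows that the exponent for $V(\lambda)-V(0)$ in Theorem 6.1 is optimal for every $s<2$. For $s=2$, it is optimal by Theorem 5.1 and Example 2.4. The case $s=2$ of Theorem 6.2 provides a target in $\bigcap_{s'<2}H^{s'}(\Omega)$ for which both the expansion in Theorem 5.1(i) and the strong convergence of the controls fail.

Finally, the exponent of the state error in Theorem 5.1 cannot be raised either.

**Proposition 6.3.** *In the smooth case with bounds $\pm1$, there is a target in $H^2(\Omega)\cap L^\infty(\Omega)$ for which $e_\lambda=O(\lambda^{1/3+\kappa})$ fails for every $\kappa>0$.*

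*Proof.* Set $\bar u(x):=\frac12\sum_{j\ge1}j^{-2}\cos(2^jx_1)$ and $\mathbf y_{\rm d}:=\mathrm S\bar u$. Then $\bar u$ solves the limit problem. Fix a nonzero function $0\le\zeta\in C_c^\infty(\Omega)$, and let $\phi_j(x):=\zeta(x)\cos(2^jx_1)$. Integration by parts shows that the mixed terms in $\int_\Omega\bar u\phi_j\,\mathrm dx$ sum to $O(2^{-j})$. Hence, this integral is at least $cj^{-2}$ for large $j$.

On the other hand, (1), integration by parts, and (13) give

$$
\int_\Omega\bar u\phi_j\,\mathrm dx\le C4^je_\lambda+C2^{-j}\|u_\lambda\|_{H^1(\Omega)}\le C\big(4^je_\lambda+2^{-j}/\rho\big).
$$

Suppose that $e_\lambda=O(\rho^{2+6\kappa})$, and choose $\rho=2^{-j/(1+2\kappa)}$. Then the right-hand side is $O(\rho^{2\kappa})$, which decays exponentially in $j$. This is a contradiction. $\square$

**Remark 6.4.** The results require two Lipschitz continuous bounds. One-sided constraints and the general $L^2$-bounds admitted by Deng et al. [2018] are not covered. The best state rate for smoother targets is not determined here.
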